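# Almost first order finite element convergence for state constrained boundary control problems in energy spaces on convex polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We analyze the linear finite element method of Gong and Tan for elliptic optimal control problems with energy space regularization and a pointwise upper bound on the state. For Dirichlet and Neumann boundary controls we prove that the $H^1$ error of the state is $O(h|\ln h|^\kappa)$, where $\kappa$ is an absolute constant. Up to the logarithmic factor, this answers a question left open by those authors. We assume a convex polytope of dimension $d=2,3$, quasi-uniform meshes, a bounded source, a target in $L^q$ with $q>d$, and a state bound in $W^{2,\infty}$. Nothing is assumed about the active set, the regularity of the solution or a discrete maximum principle. A three-dimensional example shows that a state bound in $H^2$ does not suffice. For distributed controls with $L^2$ data, a state bound in $H^2$ and an optimal state in $H^{1+\beta}$, $0<\beta<1$, we raise their order $h^{\beta/2}$ to $h^\beta$.

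**Keywords:** boundary control, pointwise state constraints, energy space, variational inequality, discrete harmonic function, a priori error estimate

**Subject Classification:** 49J20, 49M25, 65N15, 65N30.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz polytope with boundary $\Gamma$, and let $\alpha>0$. We study the problem

$$\min\ \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_U^2\qquad\text{subject to}\quad y\le y_b\ \text{ in }\Omega .\tag{1.1}$$

The state $y$ solves a second order elliptic equation with source $f$. The control $u$ enters as an additional source, as Dirichlet data or as Neumann data. Accordingly, its cost is the norm of $H^{-1}(\Omega)$, the seminorm of $H^{1/2}(\Gamma)$ or the norm of $H^{-1/2}(\Gamma)$.

Gong and Tan [4] rewrote (1.1) as a second order variational inequality for the state and discretized it with linear elements. Their main theorem [4, Theorem 4.1] concerns distributed controls. It bounds the $H^1$ error by $Ch^{\beta/2}$ under $H^{1+\beta}$ regularity and by $Ch$ under $H^2$ regularity. For boundary controls they observed first order convergence numerically and left the error analysis open [4, Section 4.3].

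Boundary control in energy spaces without state constraints is analyzed in [1, 5, 11], among others. Error estimates for $L^2(\Gamma)$ controls with state constraints in an interior subdomain can be found in [6, 10]. Gangl, Löscher and Steinbach [3] treat the constrained distributed problem with the coupling $\alpha=h^2$. The closest later work on boundary control is by Langer, Löscher, Steinbach and Yang [7, 8]. They use the state-based formulation of the Dirichlet problem, relate $\alpha$ to $h$, and discuss box constraints, with constant bounds in [8]. A constant bound on a harmonic state is equivalent to a bound on the control. A general bound can be active on $\Gamma$, inside $\Omega$, and at interior points accumulating at $\Gamma$. We know of no error estimate for the boundary control schemes of [4] in that situation.

Our main result, Theorem 4.5, covers both boundary control problems. If $\Omega$ is convex, the meshes are quasi-uniform, $f\in L^\infty$, $y_d\in L^q$ with $q>d$, and $y_b\in W^{2,\infty}$, then for small $h$

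$$\|y-y_h\|_{H^1(\Omega)}\le Ch|\ln h|^\kappa .$$

The required regularity of $y$ is proved along the way. The central step is to approximate harmonic functions below an obstacle by discrete harmonic functions below the obstacle, and conversely, to almost second order in $L^2$. We combine this with Falk's inequality [2]. The device of cancelling local sources by multipoles outside the domain is adapted from Vitushkin's scheme in rational approximation [16].

For distributed controls, Theorem 4.1 replaces $h^{\beta/2}$ by $h^\beta$. That part uses only standard tools for obstacle problems.

Section 2 states the variational inequalities. Section 3 studies harmonic functions below an obstacle and the regularity of the optimal state. Section 4 contains the error analysis.

We write $\|\cdot\|$, $\|\cdot\|_k$ and $\|\cdot\|_\infty$ for the norms of $L^2(\Omega)$, $H^k(\Omega)$ and $L^\infty(\Omega)$. We put $\ell=|\ln h|$. The notation $X\lesssim Y$ means $X\le CY$, and $X\preceq Y$ means $X\le C\ell^nY$ with an absolute exponent $n$. Constants depend only on $\Omega$, the mesh family and, where (1.1) is involved, its data. The mesh size $h$ is always sufficiently small.

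## 2. Reformulations of the control problems

Let $L=-\Delta+a_0$ and $a(v,w)=(\nabla v,\nabla w)+a_0(v,w)$. The three state equations are as follows.

- Distributed control ($a_0=0$): $Ly=f+u$ in $\Omega$ and $y=0$ on $\Gamma$.
- Dirichlet control ($a_0=0$): $Ly=f$ in $\Omega$ and $y=u$ on $\Gamma$.
- Neumann control ($a_0=1$): $Ly=f$ in $\Omega$ and $\partial_ny=u$ on $\Gamma$.

Let $y_f$ be the state for $u=0$. As in [4], the control cost is $\|u\|_U^2=a(y-y_f,y-y_f)$.

Let $V_h$ be the space of continuous piecewise linear functions on a shape regular simplicial mesh with maximal diameter $h$. Put $V_h^0=V_h\cap H_0^1(\Omega)$. We denote the nodes by $x_i$, the nodal basis by $\phi_i$ and Lagrange interpolation by $I_h$. We also use the Scott–Zhang projection $\Pi_h$ [14]. Its value at $x_i$ is a weighted mean over a facet containing $x_i$, and this facet lies on $\Gamma$ if $x_i\in\Gamma$.

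For distributed controls the sets of admissible states are

$$K=\{v\in H_0^1(\Omega):v\le y_b\},\qquad K_h=\{v_h\in V_h^0:v_h\le I_hy_b\}.$$

For boundary controls they are

$$\begin{aligned}K&=\{v\in H^1(\Omega):\ v\le y_b,\ \ a(v,p)=(f,p)\ \ \forall p\in H_0^1(\Omega)\},\\ K_h&=\{v_h\in V_h:\ v_h\le I_hy_b,\ \ a(v_h,p)=(f,p)\ \ \forall p\in V_h^0\}.\end{aligned}$$

The method of [4] minimizes the objective over $K_h$, with $y_f$ replaced by its Galerkin approximation.

If $\phi$ is a difference of admissible states, then $a(y_f,\phi)=0$ in the Dirichlet case and $a(y_f,\phi)=(f,\phi)$ otherwise. The same holds for the discrete problem. We therefore set $g=y_d/\alpha$ in the Dirichlet case and $g=y_d/\alpha+f$ otherwise, and define

$$b(v,w)=a(v,w)+\alpha^{-1}(v,w),\qquad \mathcal J(\phi)=b(y,\phi)-(g,\phi).$$

The optimal states $y\in K$ and $y_h\in K_h$ are characterized by

$$\mathcal J(z-y)\ge0\quad\forall z\in K,\qquad b(y_h,z_h-y_h)\ge(g,z_h-y_h)\quad\forall z_h\in K_h .$$

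Adding these inequalities gives Falk's inequality:

$$b(y-y_h,y-y_h)\le b(y-y_h,y-z_h)+\mathcal J(z_h-y)+\mathcal J(z-y_h).\tag{2.1}$$

Except in Section 4.1, we consider boundary controls under the following assumption.

**(A)** $\Omega$ is convex, the meshes are quasi-uniform, $f\in L^\infty(\Omega)$, $y_b\in W^{2,\infty}(\Omega)$, and $y_d\in L^q(\Omega)$ for some $q>d$.

**Lemma 2.1.** *Let $\tau\ge0$ and $\xi\in L^2(\Omega)$. If $z$ is admissible for the data $f+\xi$ and $y_b+\tau$, then its $H^1$ distance from $K$ is at most $C(\tau+\|\xi\|)$. The discrete analogue also holds.*

*Proof.* Let $\zeta\in H_0^1(\Omega)$ solve $L\zeta=\xi$. Since $\|\zeta\|_2\lesssim\|\xi\|$, both $\zeta$ and its Galerkin approximation are bounded in $H^1\cap L^\infty$ by $C\|\xi\|$. The positive function $\zeta_0(x)=\exp(a_0\,x\cdot e_1)$ satisfies $L\zeta_0=0$, and its Galerkin approximations with interpolated boundary values converge uniformly. Subtract $\zeta+C(\tau+\|\xi\|)\zeta_0$ from $z$, or use the discrete counterparts. $\square$

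In particular, $K$ and $K_h$ are nonempty, both problems have unique solutions, and $\|y_h\|_1\lesssim1$.

Let $\Phi$ be the fundamental solution of $-\Delta$. For $\tilde f\in L^\infty(\Omega)$, extended by zero, let $N=\Phi*\tilde f$. Let $N^h$ be a radial mollification of $N$ at scale $h$. The mollified kernel agrees with $\Phi$ outside $B_h(0)$, so

$$\|N\|_2+\|\nabla N\|_\infty+h^{-2}\|N-N^h\|_\infty+\ell^{-1}\|D^2N^h\|_\infty\lesssim\|\tilde f\|_\infty .\tag{2.2}$$

Subtracting such potentials reduces the analysis to harmonic functions.

## 3. Harmonic functions below an obstacle

### 3.1. Preliminary estimates

Write $\Omega=\bigcap_j\{d_j>0\}$, where $d_j$ is the signed distance from the hyperplane containing the face $\Gamma_j$. Set

$$\rho=\min_jd_j,\qquad\sigma=\min_{j\ne k}(d_j+d_k),\qquad\rho_s=\rho+s,\qquad\sigma_s=\sigma+s,\qquad\varepsilon=h\ell^4 .$$

Let $\Sigma_e$ denote the vertices of $\Omega$ if $d=2$, and the lines containing its edges if $d=3$. Then $\sigma\approx\min_e\operatorname{dist}(\cdot,\Sigma_e)$ on $\bar\Omega$.

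We abbreviate $\Omega_r(x)=\Omega\cap B_r(x)$, $\Gamma_r(x)=\Gamma\cap B_r(x)$ and $\|v\|_h=\|v\|+h\|\nabla v\|$. The letter $\pi$ denotes affine functions, and $Ev$ is the harmonic function with the trace of $v$.

We use three classical facts. First, comparison with a supporting half-space and interior gradient estimates show that the Dirichlet Green function satisfies

$$\mathcal G_x(z)\lesssim\rho(z)|x-z|^{1-d},\qquad|\nabla\mathcal G_x(z)|\lesssim|x-z|^{1-d}.\tag{3.1}$$

Second, the planar logarithmic Hardy inequality, applied transversally to $\Sigma_e$, gives the first of the bounds

$$\|\phi/\sigma_h\|\preceq\|\phi\|_1\quad(\phi\in H^1),\qquad\|\phi/\sigma_h^2\|\preceq\|\phi\|_2\quad(\phi\in H^2\cap H_0^1).\tag{3.2}$$

The other follows from it by Friedrichs' inequality on the sets $\{\sigma_h\le s\}$, with $s$ dyadic. Third, every harmonic $v\in H^1(\Omega_{2s}(x))$ satisfies

$$\sup_{\Omega_s(x)}v^+\lesssim\sup_{\Gamma_{2s}(x)}v^++s^{-d/2}\|v^+\|_{L^2(\Omega_{2s}(x))}.\tag{3.3}$$

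Indeed, if $k$ is the boundary supremum, then $(v-k)^+$ extended by zero is subharmonic.

Choose a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,4]$ and equals one on $[5,\infty)$. On $\{d_j\ge0\}$ define

$$\chi_{j,r}=\prod_{k\ne j}\chi\Big(\frac{d_k}{d_j+r}\Big).$$

For fixed $r$ these functions have disjoint supports, and $|D^n\chi_{j,r}|\lesssim\sigma_r^{-n}$.

For $v\in H^1(\Omega)$ and $x\in\bar\Omega$ put

$$\theta_v(x)=h^{-1-d/2}\inf_{\pi}\|\nabla(v-\pi)\|_{L^2(\Omega_{4h}(x))},$$

$$\operatorname{osc}_rv(x)=\inf_\pi\Big\{r^{-d}\int_{\Omega_r(x)}|v-\pi|+r^{1-d}\int_{\Gamma_r(x)}|v-\pi|\Big\}.$$

The function $\theta_v$ measures the Hessian of $v$ at scale $h$. It is subadditive in $v$, and $\|\theta_v\|\lesssim\min\{h^{-1}\|\nabla v\|,\|D^2v\|\}$.

If $|z_1-z_2|\le h$, the means of $\nabla v$ over $\Omega_{4h}(z_1)$ and $\Omega_{4h}(z_2)$ differ by at most $Ch(\theta_v(z_1)+\theta_v(z_2))$. Sum this along segments, as in the proof of Poincaré's inequality on a convex set, and use the scaled trace inequality. For $r\ge h$ and a suitable $\pi$ we get

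$$r^{-2}\|v-\pi\|_{L^2(\Omega_r(x))}+r^{-1}\|\nabla(v-\pi)\|_{L^2(\Omega_r(x))}+r^{d/2-2}\operatorname{osc}_rv(x)\lesssim\|\theta_v\|_{L^2(\Omega_r(x))}.\tag{3.4}$$

For $G\ge0$ we use two maximal functions:

$$\mathcal MG(x)=\sup_{z\in\bar\Omega}\Big(1+\frac{|x-z|}{\rho_\varepsilon(z)}\Big)^{-d-1}G(z),\qquad G^*(x)=\sup_{r\ge\sigma_\varepsilon(x)}r^{-d/2}\|G\|_{L^2(\Omega_r(x))}.$$

Since $\rho$ is 1-Lipschitz, $\mathcal M\mathcal MG=\mathcal MG$. Since $\rho\le\sigma$, inclusion of balls gives $\mathcal MG^*\lesssim G^*$. It also gives $G^*(z)\approx G^*(x)$ for $|z-x|\le\sigma(x)/10$.

If $v$ is harmonic, interior estimates and (3.4) yield, for all $x,z\in\bar\Omega$,

$$\varepsilon^{-2}\operatorname{osc}_{4\varepsilon}v(z)+\ell^{-2d}\theta_v(z)\lesssim\rho_\varepsilon(z)^{-d/2}\|\theta_v\|_{L^2(\Omega_{4\rho_\varepsilon(z)}(z))}\lesssim\Big(\frac{\sigma_\varepsilon(x)+|x-z|}{\rho_\varepsilon(z)}\Big)^{d/2}\theta_v^*(x).\tag{3.5}$$

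The following barrier will absorb the errors caused by edges and vertices.

**Lemma 3.1.** *For $0\le G\in L^2(\Omega)$ there is a harmonic $Z\in C^\infty(\bar\Omega)$ with*

$$Z\ge G^*,\qquad\|Z\|\preceq\|G\|,\qquad|\nabla Z|\lesssim Z/\sigma_\varepsilon,\qquad\mathcal M|D^2Z|\lesssim\varepsilon^{-2}Z .$$

*Proof.* Write $\Sigma_e=\{d_j=d_k=0\}$ and put $t_e=(d_j+d_k)/|\nabla(d_j+d_k)|$. Then $t_e\approx\operatorname{dist}(\cdot,\Sigma_e)$ on $\Omega$. For $s\in\Sigma_e$ define

$$Z_{s,r}(x)=\frac{r\,(t_e(x)+r)}{|x-s+r\nabla t_e|^d},\qquad G_r(s)=r^{-d/2}\|G\|_{L^2(\Omega_{Cr}(s))}.$$

Each $Z_{s,r}$ is harmonic, and $|x-s+r\nabla t_e|\approx|x-s|+r$ on $\bar\Omega$. Set

$$Z=C'\sum_e\sum_r\int_{\Sigma_e}Z_{s,r}\,G_r(s)\,ds,$$

where $r$ runs through the numbers $2^i\varepsilon\le4\operatorname{diam}\Omega$, $i\ge0$. For $d=2$ the integral is an evaluation.

If $r\ge\sigma(x)$, then for some $e$ we have $Z_{s,r}(x)\gtrsim r^{2-d}$ and $B_r(x)\subset B_{Cr}(s)$ on a set of $s$ of measure $\gtrsim r^{d-2}$. Hence $Z\ge G^*$ for suitable $C,C'$.

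Next, $\|G_r\|_{L^2(\Sigma_e)}\lesssim r^{-1}\|G\|$ and $\int_{\Sigma_e}Z_{s,r}\,ds\lesssim r/(t_e+r)$. Young's inequality along $\Sigma_e$ bounds the $L^2$ norm of each of the $O(\ell)$ summands by $C\ell^{1/2}\|G\|$.

The remaining assertions follow from $|D^nZ_{s,r}(z)|\lesssim r(|z-s|+r)^{1-d-n}$ and $|z-s|\ge\rho(z)$. $\square$

**Lemma 3.2.** *Let $v\in H^1(\Omega)$ be harmonic and $z\in\bar\Omega$. Suppose $\Omega_R(z)=B_R(z)\cap\{d_j>0\}$. Then for $0<s\le R$ and every affine $\pi$,*

$$s^{-2}\operatorname{osc}_sv(z)\lesssim\int_{\Gamma_R(z)}\frac{|v-\pi|(t)}{(s+|z-t|)^{d+1}}\,dt+R^{-2}\operatorname{osc}_Rv(z).$$

*Proof.* The case $s\ge R/8$ is immediate, and the case $\rho(z)\ge R/4$ follows from interior estimates. Otherwise assume $\pi=0$ and write $v=v_1+v_2+v_3$. Here $v_1$ and $v_2$ are the half-space Poisson integrals of $v$ restricted to $\Gamma_{2s}(z)$ and to $\Gamma_R(z)\setminus\Gamma_{2s}(z)$.

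On each parallel hyperplane the $L^1$ norm of $v_1$ is at most $\|v\|_{L^1(\Gamma_{2s}(z))}$. The Hessian of the Poisson kernel is bounded by $C|\cdot-t|^{-d-1}$. These two facts give the required bound for $v_1$ and $v_2$.

The function $v_3$ vanishes on $\Gamma_R(z)$. By odd reflection, for every $c\in\mathbb R$,

$$\sup_{\Omega_s(z)}|D^2v_3|\lesssim R^{-d-2}\|v_3-cd_j\|_{L^1(\Omega_R(z))}\lesssim R^{-d-2}\|v-cd_j\|_{L^1(\Omega_R(z))}+R^{-d-1}\|v\|_{L^1(\Gamma_R(z))}.$$

Let $\pi_0$ realize $\operatorname{osc}_Rv(z)$ and take $c=\nabla\pi_0\cdot\nabla d_j$. Then $\pi_0-cd_j$ depends only on the tangential variables. On $B_R(z)$ it is therefore bounded by $C\operatorname{osc}_Rv(z)+CR^{1-d}\|v\|_{L^1(\Gamma_R(z))}$. $\square$

**Lemma 3.3.** *Let $v,\phi\in H^1(\Omega)$, and suppose $(\nabla\phi,\nabla p)=0$ for all $p\in V_h^0$. Then*

$$|(\nabla v,\nabla\phi)|\preceq(\|v\|_1+\|\theta_v\|)\,\|\phi\|_h .$$

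*Proof.* Mollify $v$ at scale $h$ and compose with a homothety of ratio $1-Ch$ about an interior point. By (3.4), the resulting function $v_1$ satisfies

$$\|v_1\|_2+h^{-1}\|\nabla(v-v_1)\|\lesssim\|v\|_1+\|\theta_v\| .$$

It thus suffices to treat $v_1$. Put $\xi_j=E(\nabla d_j\cdot\nabla v_1)$ and $\zeta=\sum_j\chi_{j,h}d_j\xi_j$. Interior estimates give $\|\xi_j\|_1+\|\rho D^2\xi_j\|\lesssim\|v_1\|_2$. Since $d_j=\rho$ on the support of $\chi_{j,h}$, (3.2) gives $\zeta\in H^2\cap H_0^1$ and $\|\zeta\|_2\preceq\|v_1\|_2$. Moreover $\partial_n\zeta=\chi_{j,h}\partial_nv_1$ on $\Gamma_j$. Hence

$$(\nabla v_1,\nabla\phi)=(\nabla(\zeta-I_h\zeta),\nabla\phi)-(\Delta(v_1-\zeta),\phi)+\sum_j\int_{\Gamma_j}(1-\chi_{j,h})\,\partial_nv_1\,\phi .$$

The first two terms are $\preceq\|v_1\|_2\|\phi\|_h$. The last integrand is supported in $\{\sigma\le5h\}$. There the scaled trace inequality and (3.2) bound the $L^2$ norm of $\partial_nv_1$ by a quantity $\preceq h^{1/2}\|v_1\|_2$. Finally, $\|\phi\|_{L^2(\Gamma)}\lesssim h^{-1/2}\|\phi\|_h$. $\square$

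### 3.2. Smoothing below the obstacle

The next result removes a small violation of the constraint. It also leaves room below the obstacle for a finite element error.

**Proposition 3.4.** *Let $\psi\in W^{2,\infty}(\Omega)$ with $\|D^2\psi\|_\infty\le M$, and let $0\le G_0\in L^2(\Omega)$. Let $v\in H^1(\Omega)$ be harmonic and put $\omega=\mathcal M(\operatorname{osc}_{4\varepsilon}v)$. Suppose*

$$v\le\psi+\ell^{-1}\omega+h^2G_0^*\ \text{ on }\Gamma\cap\{\sigma>4\varepsilon\},\qquad v\le\psi+\ell^{11}\omega+h^2G_0^*\ \text{ in }\Omega .\tag{3.6}$$

*Then there is a harmonic $\hat v\le\psi$ with $\|\hat v-v\|_h\preceq h^2(M+\|\theta_v\|+\|G_0\|)$.*

*If in addition $v\in C(\bar\Omega)$ and $|v(x)-v(z)|\le M(|x-z|+h)$ for all $x,z$, then for some $c>0$*

$$\Pi_h\hat v+c\,\ell^7h^2\mathcal M\theta_{\hat v}\le\psi\quad\text{at every node}.\tag{3.7}$$

*Proof.* **Step 1: construction.** Fix a smooth even probability density $\varphi$ on $\mathbb R^{d-1}$, supported in $|t|<3$ and positive for $|t|\le2$. Let $r$ run through the numbers $2^i\varepsilon\le\operatorname{diam}\Omega$, $i\ge0$. Put $\varphi_r=r^{1-d}\varphi(\cdot/r)$, and let $\varphi_{\varepsilon/2}$ stand for the Dirac measure. With $*_j$ denoting convolution parallel to $\Gamma_j$, define

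$$U_{j,r}=(\varphi_r-\varphi_{r/2})*_jv,\qquad\gamma_r=\sum_j\chi_{j,r}U_{j,r},\qquad\tilde v=v+\sum_r(\varepsilon/r)^2E\gamma_r .$$

The function $U_{j,r}$ is defined and harmonic on $\{x\in\Omega:d_k>3r\ \forall k\ne j\}$. We extend it by zero. The kernels annihilate affine functions, so (3.4) gives $\|U_{j,r}\|+r\|\nabla\gamma_r\|\lesssim r^2\|\theta_v\|$.

For $\phi\in H^2\cap H_0^1$, integration by parts gives

$$(E\gamma_r-\gamma_r,\Delta\phi)=(\nabla\gamma_r,\nabla\phi)=\sum_j\big(U_{j,r},\,2\nabla\chi_{j,r}\cdot\nabla\phi+\phi\Delta\chi_{j,r}\big).$$

By (3.2) and $H^2$ regularity, $\|E\gamma_r\|\preceq r^2\|\theta_v\|$. Therefore $\|\tilde v-v\|_h\preceq h^2\|\theta_v\|$. The function

$$G=G_0+\frac M{\sigma_\varepsilon}+\theta_v+\theta_{\tilde v}+\sum_rr^{-2}\Big(|E\gamma_r|+\sum_j|U_{j,r}|\Big)$$

then satisfies $\|G\|\preceq M+\|\theta_v\|+\|G_0\|$ and $G^*\gtrsim M/\sigma_\varepsilon\gtrsim M$.

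Suppose $r\ge2\varepsilon$ and $r\gtrsim\sigma(x)$. On $\Gamma_{10r}(x)$ we have $|\gamma_r|+r^2|D_\Gamma^2\gamma_r|\lesssim\operatorname{osc}_{13r}v(x)$, where $D_\Gamma$ denotes tangential derivatives. Thus (3.4) and (3.3) give

$$\sup_{\Omega_{5r}(x)}|E\gamma_r|+r^2\sup_{\Gamma_{5r}(x)}|D_\Gamma^2\gamma_r|\lesssim r^2G^*(x).\tag{3.8}$$

Put $w=\psi-v$ and $\tilde w=\psi-\tilde v$.

**Step 2: estimates near a face.** Call $x\in\bar\Omega$ *flat* if $\sigma(x)\ge1000\rho_\varepsilon(x)$. For such $x$ let $R=\sigma(x)/100$, let $\Gamma_j$ be the nearest face, and let $z'$ denote the projection of $z$ onto $\{d_j=0\}$. Then $d_k(x)\ge99R$ for $k\ne j$. Define

$$A_x(z)=\int_{\Gamma_{10R}(x)}\frac{|w(t)|}{(\varepsilon+|z-t|)^{d+1}}\,dt,\qquad A(x)=A_x(x).$$

If $x$ is not flat, set $A(x)=0$.

We need three properties of $A_x$. First, $\mathcal MA_x=A_x$, because $|z-t|\ge\rho(z)$. Second, for each hyperplane $H$,

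$$\varepsilon^2\int_H\frac{A_x(t)}{(\varepsilon+|z-t|)^{d+1}}\,dt\lesssim A_x(z).\tag{3.9}$$

Indeed, in the resulting double integral one of the two distances is at least half the distance between the end points, and the other kernel has integral $O(\varepsilon^{-2})$. Third, for $z=x$ and for $z\in\Gamma_R(x)$,

$$A_x(z)\lesssim\int_{\Gamma_{R/8}(z')}\frac{|w(t)|}{(\varepsilon+|z-t|)^{d+1}}\,dt+G^*(x).\tag{3.10}$$

This follows from equivalence of norms on affine functions and $\operatorname{osc}_{10R}w(x)\lesssim R^2G^*(x)$.

Apply Lemma 3.2 at $z\in\bar\Omega\cap B_{6R}(x)$, with $s=4\varepsilon$ and $\pi$ the affine Taylor polynomial of $\psi$ at $z$. Since $|v-\pi|(t)\le|w(t)|+M|t-z|^2$, we get

$$\operatorname{osc}_{4\varepsilon}v(z)\lesssim\varepsilon^2\big(A_x(z)+\ell G^*(x)\big).$$

Using (3.5) outside $B_{6R}(x)$, we conclude that

$$\omega\lesssim\varepsilon^2\big(A_x+\ell G^*(x)\big)\quad\text{on }\bar\Omega\cap B_{5R}(x).\tag{3.11}$$

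If $x$ is not flat, (3.5) alone gives $\omega(x)\lesssim\varepsilon^2G^*(x)$.

Let $x$ be flat and $r\le R$. Then $E\gamma_r-U_{j,r}$ is harmonic in $\Omega_{10R}(x)$ and vanishes on $\Gamma_{10R}(x)$. By (3.3) it is $O(r^2G^*(x))$ in $\Omega_{5R}(x)$. If $r_*$ is the largest such $r$, then

$$v+\sum_{r\le R}(\varepsilon/r)^2U_{j,r}=\eta*_jv,\qquad\eta=\frac34\sum_{r<r_*}(\varepsilon/r)^2\varphi_r+(\varepsilon/r_*)^2\varphi_{r_*}.$$

The kernel $\eta$ is an even probability density supported in $|t|\le3R$. It satisfies

$$\eta+\varepsilon^2|D^2\eta|\lesssim\varepsilon^2(\varepsilon+|t|)^{-d-1},\qquad\eta\gtrsim\varepsilon^2(\varepsilon+|t|)^{-d-1}\ \text{ for }|t|\le R.$$

In particular $|\eta*_j\psi-\psi|\lesssim\ell\varepsilon^2M$. Treating the scales $r>R$ by (3.8), we obtain

$$|\tilde w-\eta*_jw|\lesssim\ell\varepsilon^2G^*(x)\quad\text{on }\bar\Omega\cap B_{5R}(x),\tag{3.12}$$

$$|\tilde w|+\varepsilon^2|D_\Gamma^2\tilde w|\lesssim\varepsilon^2\big(A_x+\ell G^*(x)\big)\quad\text{on }\Gamma_{5R}(x).\tag{3.13}$$

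**Step 3: lower bounds for $\tilde w$.** Let $x$ be flat and write $w=|w|-2w^-$. On $\Gamma_R(x)$, (3.10) gives

$$\eta*_j|w|\ge c\varepsilon^2A_x-C\varepsilon^2G^*(x).$$

On the same set, (3.6), (3.11) and (3.9) give $\eta*_jw^-\lesssim\varepsilon^2(\ell^{-1}A_x+G^*(x))$. For small $h$, (3.12) therefore implies

$$\tilde w\ge c\varepsilon^2A_x-C\ell\varepsilon^2G^*(x)\quad\text{on }\Gamma_R(x).\tag{3.14}$$

We also claim that, for an absolute $n$,

$$\tilde w\ge-\ell^nh^2(A+G^*)\quad\text{in }\Omega\text{ and at almost all non-flat points of }\Gamma.\tag{3.15}$$

At flat interior points, estimate $\eta*_jw^-$ as above, using the second inequality in (3.6).

If $x$ is not flat and $\rho(x)\ge\varepsilon$, the mean value property on $B_{\rho(x)}(x)$ gives $|\tilde v-v|(x)\lesssim\varepsilon^2G^*(x)$. Then (3.6) proves the claim.

In the remaining case $\sigma(x)\lesssim\varepsilon$. Let $\pi$ be the affine Taylor polynomial of $\psi$ at $x$. By (3.6), $(v-\pi)^+\preceq h^2G^*(x)$ in $\Omega_{5\varepsilon}(x)$. The function $v+\gamma_\varepsilon$ is a convex combination of $v$ and even averages of $v$. It thus obeys the same bound in $\Omega_{2\varepsilon}(x)$, and so does its trace. Now apply (3.3) to $v+E\gamma_\varepsilon-\pi$, using $|E\gamma_\varepsilon-\gamma_\varepsilon|\le\varepsilon^2G$, and apply (3.8) to the other scales. This proves (3.15).

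**Step 4: feasibility.** Let $Z$ be the barrier of Lemma 3.1 for $G$. Put $\Lambda=\ell^{n+10}$ and $W=\tilde w+\Lambda h^2Z$. By Step 3, $W\ge0$ on $\Gamma$, and $W\ge c\varepsilon^2A_x$ on $\Gamma_R(x)$ for each flat $x$. Since $\Delta W\le dM$, the maximum principle gives $W\ge-CM\rho$.

Let $\tau=\max\{0,-\inf W\}$, so that $W+\tau\ge0$. We show that

$$\varepsilon^2A(x)\lesssim W(x)+\tau+\ell\varepsilon^2G^*(x)\qquad(x\in\Omega).\tag{3.16}$$

Only flat points need a proof. Write $\rho=\rho(x)$ and let $2\rho\le s\le R/2$. In the half-ball $\Omega_s(x')$, the Poisson kernel with pole $x$ is $\gtrsim\rho s^{-d}$ on $\Gamma_{s/2}(x')$. The integral of the Green function with pole $x$ is at most $\rho s/2$. Hence

$$\rho s^{-d}\int_{\Gamma_{s/2}(x')}\varepsilon^2A_x\lesssim W(x)+\tau+M\rho s .$$

If $\rho\le\varepsilon$, the choice $s=2\rho$ gives (3.16). If $\rho>\varepsilon$, the integral is $\gtrsim\int_{\Gamma_{s/2}(x')}|w|$, and therefore

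$$s^{-d-1}\int_{\Gamma_{s/2}(x')}|w|\lesssim\frac{W(x)+\tau}{\rho s}+M .$$

Sum over $s=2\rho,4\rho,\dots$ and use (3.10). This gives $A(x)\lesssim\rho^{-2}(W(x)+\tau)+\ell G^*(x)$, which implies (3.16).

If $\tau>0$, then $W(x)=-\tau$ at an interior point $x$. There (3.16) gives $A(x)\lesssim\ell G^*(x)$, and (3.15) then gives $W(x)\ge0$. This contradiction shows that $\tau=0$. The function

$$\hat v=\tilde v-2\Lambda h^2Z$$

satisfies $\psi-\hat v=W+\Lambda h^2Z\ge0$ and the asserted norm bound.

**Step 5: the nodal inequality.** Under the additional hypothesis, $\tilde v$ is continuous on $\bar\Omega$. At the nodes put $\Theta_v=\mathcal M\theta_v+h^{-2}|\Pi_hv-v|$. We claim that

$$\Theta_{\tilde v}\le C\ell A+\ell^nG^*,\tag{3.17}$$

provided the absolute exponent $n$ was chosen large enough.

Let $x$ be flat and $z\in\Omega_{2R}(x)$. Apply Lemma 3.2 to $\tilde v$ with $s=\rho(z)/4$. If $\rho(z)\ge\varepsilon$, let $\pi$ be the affine Taylor polynomial of $\psi$ at $z$. If $\rho(z)<\varepsilon$, subtract from it the tangential affine Taylor polynomial of $\tilde w$ at $z'$. By (3.13) and interpolation, the latter polynomial is $O\big(\varepsilon|t-z'|(A_x(z)+\ell G^*(x))\big)$ for $|t-z'|\ge\varepsilon$.

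In the second case use the Hessian bound in (3.13) for $|t-z'|\le\varepsilon$. Everywhere else use the bound for $|\tilde w|$ in (3.13) together with (3.9). This yields

$$|D^2\tilde v(z)|\lesssim\big(1+\ln^+(\varepsilon/\rho(z))\big)\big(A_x(z)+\ell G^*(x)\big).$$

The root mean square of the first factor over any set $\Omega_{4h}(\cdot)$ is $O(\ell)$. Combining this with the Bramble–Hilbert lemma, and with (3.5) outside $B_R(x)$, proves (3.17) at flat nodes.

At non-flat nodes, (3.5) bounds $\mathcal M\theta_{\tilde v}$. If $\rho\ge\varepsilon$, interior estimates give $|\Pi_h\tilde v-\tilde v|\lesssim h^2G^*$. Otherwise $\sigma\lesssim\varepsilon$. The additional hypothesis gives $|\gamma_r|\lesssim Mr$, and hence $\|\tilde v-v\|_\infty\lesssim M\varepsilon$. Thus $|\Pi_h\tilde v-\tilde v|\lesssim M\varepsilon\lesssim\varepsilon^2G^*$. This proves (3.17).

Finally, $\Theta_Z\lesssim\varepsilon^{-2}Z$. Using (3.16) at interior nodes and (3.14) at boundary nodes, we find

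$$\Theta_{\hat v}\lesssim\ell\varepsilon^{-2}(W+\Lambda h^2Z)=\ell^{-7}h^{-2}(\psi-\hat v).$$

For small $h$ this implies (3.7). $\square$

### 3.3. Regularity of the optimal state

**Theorem 3.5.** *Under (A), the optimal state of either boundary control problem satisfies*

$$\partial_ny\in L^\infty(\Gamma),\qquad|\nabla y|\lesssim1+|\ln\rho|,\qquad\|\theta_y\|\preceq1 .$$

*Proof.* **Step 1: the normal derivative.** We may assume $q\le6$, so that $y\in L^q(\Omega)$. Let $q'$ be the conjugate exponent. Let $E_L\phi$ solve $LE_L\phi=0$ with the trace of $\phi$, and put $\lambda(\phi)=-\mathcal J(E_L\phi)$.

If $\phi\ge0$, then $y-E_L\phi\in K$. Hence $\lambda$ is a finite nonnegative measure on $\Gamma$. The state equation gives

$$\langle\partial_ny,\phi\rangle=-\lambda(\phi)-(y/\alpha+f-g,E_L\phi).$$

By the maximum principle and (3.1), $|E_L\phi(x)|\lesssim\int_\Gamma|x-t|^{1-d}|\phi(t)|\,dt$. The last term above is thus $O(\|\phi\|_{L^1(\Gamma)})$. It suffices to prove $\lambda(B_r(t))\lesssim r^{d-1}$ for all $t\in\Gamma$ and $r>0$.

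With $w=y_b-y\ge0$, the preceding identity implies

$$\lambda(\phi)\le(\nabla w,\nabla\phi)+C\|\phi\|_{L^1(\Gamma)}+C\|\phi\|_{L^{q'}(\Omega)} .$$

Fix $x\in\Omega$ and let $\delta_s$ be the uniform probability density on $B_s(x)$. For small $s$ take $\phi=\Phi*(\delta_s-\delta_R)$. This function is radially nonincreasing and vanishes outside $B_R(x)$. It is $\gtrsim R^{2-d}$ on $B_{R/2}(x)$, and its two norms above are $O(R)$. Convexity gives $\partial_n\phi\le0$ on $\Gamma$, so $(\nabla w,\nabla\phi)\le(w,\delta_s)$. Letting $s\to0$, we obtain for $R\lesssim1$

$$\lambda(B_{R/2}(x))\lesssim R^{d-2}(w(x)+R).\tag{3.18}$$

Fix $t\in\Gamma$ and a small constant $R_0>0$. Let $R_*$ be the supremum of all $R\le R_0$ with $\inf_{\Omega_R(t)}w>0$, and let $R_*=0$ if there is no such $R$. By (3.18) and the finiteness of $\lambda$,

$$\lambda(B_{4R}(t))\lesssim R^{d-1}\quad\text{for all }R>R_* .$$

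This settles the case $r\ge R_*/8$.

Otherwise put $R=R_*/2$. Let $0\le\zeta_s\le1$ be a cutoff that equals one on $B_s(t)$ and is supported in $B_{2s}(t)$. Outside $B_R(t)$ we have $E_L\zeta_r\lesssim(r/R)^{d-1}$. On $\Omega_R(t)$ we have $E_L\zeta_{2R}\ge c-CR_0^2\gtrsim1$, by comparison with the harmonic measure of a supporting half-ball. By the maximum principle, for a suitable $C$ the function

$$\phi=E_L\zeta_r-C(r/R)^{d-1}E_L\zeta_{2R}$$

is nonpositive outside $B_R(t)$. Inside this ball $w$ has a positive lower bound. Hence $y+\tau\phi\in K$ for small $\tau>0$, and $\mathcal J(\phi)\ge0$. This means

$$\lambda(B_r(t))\le C(r/R)^{d-1}\lambda(B_{4R}(t))\lesssim r^{d-1}.$$

**Step 2: the gradient.** The Neumann function $\mathcal N$ of the Laplacian on a bounded convex domain satisfies $|\nabla_x\mathcal N(x,z)|\lesssim|x-z|^{1-d}$; see [17]. Since $\partial_ny\in L^\infty(\Gamma)$ and $\Delta y\in L^q(\Omega)$, we get $|\nabla y|\lesssim1+|\ln\rho|$. In particular, $y$ is bounded and log-Lipschitz on $\bar\Omega$.

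**Step 3: difference quotients.** Use (2.2) with $\tilde f=f-a_0y$. Then $v=y-N$ is harmonic, and $v\le\psi:=y_b-N^h+Ch^2$ with $\|D^2\psi\|_\infty\lesssim\ell$.

Fix $j$ and a vector $t$ parallel to $\Gamma_j$ with $|t|\le3h$. In this step write $\chi=\chi_{j,h}$ and

$$v_\pm=v(\cdot\pm t),\qquad U=v_++v_--2v,\qquad\gamma=\tfrac12\chi^2U .$$

Then $v+\gamma\le\psi+C\ell h^2$. Step 2 and interior estimates give $|U|\preceq h^2/\rho_h$. Since $U$ is harmonic, (3.1) yields

$$|(E\gamma-\gamma)(x)|=\frac12\Big|\int_\Omega U\big(2\nabla\chi^2\cdot\nabla\mathcal G_x+\mathcal G_x\Delta\chi^2\big)\Big|\preceq h^2\int_\Omega\frac{|x-z|^{1-d}}{\rho_h(z)\sigma_h(z)}\,dz\preceq\frac{h^2}{\sigma_h(x)} .$$

For the last bound, split the integral into dyadic shells $|x-z|\approx s$. For $s\le\sigma_h(x)/8$ use $\int_{\Omega_s(x)}\rho_h^{-1}\lesssim s^{d-1}\min\{\ell,s/h\}$. For larger $s$ use $\int_{\Omega_s(x)}(\rho_h\sigma_h)^{-1}\lesssim\ell^2s^{d-2}$.

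Let $Z$ be the barrier for $G=1/\sigma_\varepsilon$, and put $\phi=E\gamma-\ell^nh^2Z$. For a suitable $n$ we have $y+\phi\le y_b+C\ell h^2$. By (3.4), $\|\phi\|_h\preceq h^2(1+\|\theta_v\|)$. Lemma 2.1 gives $\mathcal J(\phi)\ge-C(\ell h^2+\|\phi\|)$.

Lemma 3.3 gives $|(\nabla N,\nabla\phi)|\preceq\|\phi\|_h$. Also $|(\nabla v,\nabla Z)|\lesssim\|\nabla v/\sigma_\varepsilon\|\,\|Z\|\preceq1$. As $(\nabla v,\nabla E\gamma)=(\nabla v,\nabla\gamma)$, it follows that

$$-(\nabla v,\nabla\gamma)\preceq h^2(1+\|\theta_v\|).$$

The part of $(\nabla v,\nabla\gamma)$ containing $\nabla\chi$ is, in absolute value, $\preceq h^2\int_\Omega|\nabla v|/(\rho_h\sigma_h)\preceq h^2$. For the other part use

$$2\nabla v\cdot\nabla U=\big(|\nabla v_+|^2+|\nabla v_-|^2-2|\nabla v|^2\big)-|\nabla(v_+-v)|^2-|\nabla(v_--v)|^2 .$$

Multiply by $\chi^2$, integrate, and move the second difference in the bracket onto $\chi^2$. Its contribution is at most $Ch^2\|\nabla v/\sigma_h\|^2\preceq h^2$. Thus

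$$\|\chi\nabla(v_+-v)\|^2\preceq h^2(1+\|\theta_v\|).$$

Let $V=\varphi_h*_jv$, with $\varphi_h=h^{1-d}\varphi(\cdot/h)$. Averaging in $t$ controls $\nabla(v-V)$ and the tangential derivatives of $\nabla V$. The equation $\Delta V=0$ controls the remaining second derivative. Hence

$$h^{-2}\|\chi\nabla(v-V)\|^2+\|\chi D^2V\|^2\preceq1+\|\theta_v\| .$$

This bounds $\int\theta_v^2$ over the points $z$ for which some $\chi_{j,h}$ equals one on $\Omega_{4h}(z)$. At all other points $\sigma_h\lesssim\rho_h$, so Step 2 gives $\theta_v\lesssim\ell/\sigma_h$. We conclude that $\|\theta_v\|^2\preceq1+\|\theta_v\|$. Since $\|\theta_v\|$ is finite and $\|N\|_2\lesssim1$, we obtain $\|\theta_y\|\preceq1$. $\square$

## 4. Finite element approximations and convergence analysis

### 4.1. Distributed control problems

This subsection requires neither convexity nor quasi-uniformity.

**Theorem 4.1.** *Let $f,y_d\in L^2(\Omega)$, and let $y_b\in H^2(\Omega)$ be nonnegative on $\Gamma$. For the distributed control problem on shape regular meshes,*

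$$\|y-y_h\|_1\lesssim\inf_{v_h\in V_h^0}\|y-v_h\|_1+h .$$

*In particular, $\|y-y_h\|_1\le Ch^\beta$ if $y\in H^{1+\beta}(\Omega)$ with $0<\beta\le1$.*

*Proof.* The Lewy–Stampacchia inequality [12, Chapter 5] states that $\mathcal J=-(\mu,\cdot)$ on $H_0^1(\Omega)$, with

$$0\le\mu\le(g+\Delta y_b-y_b/\alpha)^+ .$$

Thus $\mu,\Delta y\in L^2(\Omega)$, and $y$ is continuous in $\Omega$. Let $z_h\in K_h$ interpolate $y$ at the interior nodes, and put $v_h=\Pi_hy$.

For an interior node $x_i$, let $\omega_i$ be its patch and $h_i$ the diameter of $\omega_i$. Choose a ball in $\omega_i$ with center $x_i$ and radius comparable to $h_i$. The value $y(x_i)$ differs from the mean of $y$ over this ball by at most $Ch_i^{2-d/2}\|\Delta y\|_{L^2(\omega_i)}$. For $v_h$ the corresponding difference is at most $Ch_i$ times the largest gradient jump in $\omega_i$. The bubble function estimate [15] bounds that jump by

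$$Ch_i^{-d/2}\big(\|\nabla(y-v_h)\|_{L^2(\omega_i)}+h_i\|\Delta y\|_{L^2(\omega_i)}\big).$$

Consequently,

$$h_i^{d/2-1}|(z_h-v_h)(x_i)|\lesssim h_i^{-1}\|y-v_h\|_{L^2(\omega_i)}+\|\nabla(y-v_h)\|_{L^2(\omega_i)}+h_i\|\Delta y\|_{L^2(\omega_i)} .$$

Square, sum and use the local estimates for $\Pi_h$. This shows that $\|y-z_h\|_1+h^{-1}\|y-z_h\|$ obeys the asserted bound. The function $z=\min(y_h,y_b)$ lies in $K$, and $\|z-y_h\|\le\|y_b-I_hy_b\|\lesssim h^2$. Insert $z$ and $z_h$ into (2.1). $\square$

### 4.2. Harmonic and discrete harmonic functions

We return to assumption (A). Let $v_h\in V_h$, and let $F$ be a mesh facet with barycenter $z_F$. Let $j_F$ be the sum of the outward normal derivatives of $v_h$ from the one or two adjacent elements. Put

$$m_F=|F|\,|j_F|,\qquad\nu_i=(\nabla v_h,\nabla\phi_i),\qquad T_F(\phi)=\int_Fj_F(\phi-\Pi_h\phi).$$

We call $v_h$ *discrete harmonic* if $\nu_i=0$ at all interior nodes.

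The measure $T_F$ annihilates affine functions. It has density $O(|j_F|)$ on boundedly many facets within distance $2h$ of $z_F$. Elementwise integration by parts gives

$$(\nabla v_h,\nabla\phi)=\sum_F\int_Fj_F\phi=\sum_i\nu_i\,(\Pi_h\phi)(x_i)+\sum_FT_F(\phi).\tag{4.1}$$

We use the following theorem of Schatz [13] for $d=2$ and of Leykekhman and Vexler [9] for $d=3$. On a convex polytope with quasi-uniform meshes, the Ritz projection $R_h$ of the Laplacian onto $V_h^0$ satisfies $\|R_h\phi\|_\infty\lesssim\ell\|\phi\|_\infty$ for all $\phi\in H_0^1(\Omega)\cap C(\bar\Omega)$.

**Lemma 4.2.** *For $v_h\in V_h^0$,*

$$\sum_Fm_F\lesssim\ell\sum_{x_i\in\Omega}|\nu_i| .\tag{4.2}$$

*For $v_h\in V_h$ and $z\in\bar\Omega$,*

$$\sum_{z_F\in B_\varepsilon(z)}m_F\lesssim\ell\sum_{x_i\in\Omega_{4\varepsilon}(z)}|\nu_i|+\frac\ell{h\varepsilon}\Big(\|v_h\|_{L^1(\Omega_{4\varepsilon}(z))}+\varepsilon\|v_h\|_{L^1(\Gamma_{4\varepsilon}(z))}\Big).\tag{4.3}$$

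*Proof.* Let $\phi$ be the sum of the bubble functions of the interior facets, each multiplied by the sign of $j_F$. The sum of $m_F$ over the interior facets is comparable to $(\nabla v_h,\nabla\phi)=(\nabla v_h,\nabla R_h\phi)$, so it obeys (4.2). This sum is the total variation of $\nabla v_h$ in $\Omega$. Since $\int_\Omega\nabla v_h=0$, the Poincaré and trace inequalities in $BV(\Omega)$ bound the boundary terms by it.

For (4.3), take a cutoff that equals one on $B_{2\varepsilon}(z)$, is supported in $B_{3\varepsilon}(z)$ and has gradient $O(1/\varepsilon)$. Multiply the interior nodal values of $v_h$ by it, set the boundary values to zero, and apply (4.2). The stiffness matrix has entries $O(h^{d-2})$. The cutoff therefore contributes $C(h\varepsilon)^{-1}\|v_h\|_{L^1(\Omega_{4\varepsilon}(z))}$ to the sum of the $|\nu_i|$. Removing the boundary values changes that sum, and the sum of the $m_F$, by at most $Ch^{-1}\|v_h\|_{L^1(\Gamma_{4\varepsilon}(z))}$. $\square$

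We next introduce the exterior multipoles. For $z\in\bar\Omega$ with a nearest face $\Gamma_j$, let $z^*$ be the point on the normal through $z$ with $d_j(z^*)=-\rho_\varepsilon(z)$. Let $Q_z(x,\cdot)$ be the Taylor polynomial of degree $d+2$ of $\Phi(x-\cdot)$ at $z^*$. It is harmonic in $x$ near $\bar\Omega$. Put

$$\Phi_z(x,\zeta)=\Phi(x-\zeta)-Q_z(x,\zeta),\qquad k_s(x,z)=(s+|x-z|)^{-d}\Big(1+\frac{|x-z|}{\rho_\varepsilon(z)}\Big)^{-d-1}.$$

Let $x\in\bar\Omega$ and $|\zeta-z|\le5\rho_\varepsilon(z)$. For the Hessian in either variable, Taylor's formula gives

$$|D^2Q_z|\lesssim\rho_\varepsilon(z)^{-d},\qquad|D^2\Phi_z|\lesssim k_\varepsilon(x,z)\ \text{ if }|x-z|\ge10\rho_\varepsilon(z).\tag{4.4}$$

The operator $\mathcal KG(x)=\int_\Omega k_\varepsilon(x,z)G(z)\,dz$ satisfies $\mathcal KG\lesssim\ell\mathcal MG$ and $\|\mathcal KG\|\lesssim\ell\|G\|$.

**Lemma 4.3.** *For each harmonic $v\in H^1(\Omega)$ there is a discrete harmonic $v_h$ with $\|v-v_h\|_h\preceq h^2\|\theta_v\|$ and*

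$$|v_h-\Pi_hv|\lesssim\ell^6h^2\mathcal M\theta_v\quad\text{at every node}.$$

*Proof.* Let $p\in V_h^0$, extended by zero. In this proof $m_F$, $\nu_i$ and $T_F$ refer to $p$, and boundary facets and nodes are included. Put $m(z)=\varepsilon^{-d}\sum_{z_F\in B_\varepsilon(z)}m_F$.

Since $(\nabla p,\nabla_xQ_z)=0$, Newton's representation and (4.1) give

$$p(\zeta)=\sum_i\nu_i\,\big(\Pi_h\Phi_z(\cdot,\zeta)\big)(x_i)+\sum_FT_F\big(\Phi_z(\cdot,\zeta)\big).$$

By (4.4), the mean distance of $\Phi_z(x,\cdot)$ from the affine functions on $B_{5\varepsilon}(z)$ is at most $C\varepsilon^2k_\varepsilon(x,z)$. The cancellation of $T_F$ gives $|\Phi*T_F|(\zeta)\lesssim h^2m_F(h+|\zeta-z_F|)^{-d}$. With (4.4), the mean of $|T_F(\Phi_z(\cdot,\zeta))|$ over $B_{5\varepsilon}(z)$ is thus at most $C\ell h^2m_Fk_\varepsilon(z_F,z)$. Hence

$$\inf_\pi\varepsilon^{-d}\int_{B_{5\varepsilon}(z)}|p-\pi|\lesssim\varepsilon^2\sum_i|\nu_i|k_\varepsilon(x_i,z)+\ell h^2\int_\Omega k_\varepsilon(x,z)m(x)\,dx .$$

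If $B_{4\varepsilon}(z)\subset\Omega$, apply (4.3) to $p-\pi$. Otherwise $p$ vanishes on a fixed fraction of $B_{5\varepsilon}(z)$. The choice $\pi=0$ is then optimal up to a constant factor, and we apply (4.3) to $p$. As $\varepsilon=h\ell^4$, both cases give

$$m(z)\le C\ell^5\sum_i|\nu_i|k_\varepsilon(x_i,z)+C_1\ell^{-2}\int_\Omega k_\varepsilon(x,z)m(x)\,dx .\tag{4.5}$$

Put $\bar\theta(z)=\sup_{\bar\Omega\cap B_\varepsilon(z)}\theta_v$. Then $\mathcal M\bar\theta\lesssim\mathcal M\theta_v$, and $\|\bar\theta\|\preceq\|\theta_v\|$ by (3.4). For small $h$ the series

$$S=\sum_{n\ge0}(C_1\ell^{-2})^n\mathcal K^{n+1}\bar\theta$$

converges, with $S\lesssim\ell\mathcal M\theta_v$ and $\|S\|\preceq\|\theta_v\|$. The values of $S$ on any one element are comparable.

Using $(\nabla v,\nabla p)=0$ and iterating (4.5), we obtain

$$|(\nabla\Pi_hv,\nabla p)|=\Big|\sum_F\int_Fj_F(\Pi_hv-v)\Big|\lesssim h^2\int_\Omega\bar\theta\,m\lesssim\ell^5h^2\sum_i|\nu_i|\,S(x_i).$$

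The function $S$ does not depend on $p$. By the Hahn–Banach theorem there are numbers $e_i$ with $|e_i|\lesssim\ell^5h^2S(x_i)$ such that

$$(\nabla\Pi_hv,\nabla p)=\sum_ie_i\,(\nabla\phi_i,\nabla p)\qquad\forall p\in V_h^0 .$$

Take $v_h=\Pi_hv-\sum_ie_i\phi_i$. The norm bound follows from $\|v-\Pi_hv\|_h\lesssim h^2\|\theta_v\|$ and an inverse estimate. $\square$

**Proposition 4.4.** *Let $\psi\in W^{2,\infty}(\Omega)$ with $\|D^2\psi\|_\infty\le M$.*

*(a) Let $v\in H^1(\Omega)\cap C(\bar\Omega)$ be harmonic, with $v\le\psi$ and $|v(x)-v(z)|\le M(|x-z|+h)$. Then there is a discrete harmonic $v_h\le I_h\psi$ with $\|v-v_h\|_h\preceq h^2(M+\|\theta_v\|)$.*

*(b) Let $v_h\le\psi$ be discrete harmonic. Then there is a harmonic $\hat v\le\psi$ with $\|\hat v-v_h\|_h\preceq h^2(M+\|\theta_{v_h}\|)$.*

*Proof.* (a) Apply Proposition 3.4 with $G_0=0$, and then apply Lemma 4.3 to $\hat v$. For small $h$, the gap in (3.7) exceeds the nodal error.

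(b) Here $F$ runs through the interior facets only. By (4.1), $-\Delta v_h=\sum_FT_F$ in $\Omega$. Let $T_F'$ be the mirror image of $T_F$ in the hyperplane of the face nearest to $z_F$. Define

$$\Psi_F(x)=(T_F-T_F')\big(\Phi_{z_F}(x,\cdot)\big),\qquad\Psi=\sum_F\Psi_F,\qquad v=v_h-\Psi .$$

Since $T_F'$ is supported outside $\Omega$, the function $v$ is harmonic.

The cancellation of $T_F$ and $T_F'$, together with (4.4), gives

$$|\Psi_F(x)|\lesssim h^2m_Fk_h(x,z_F)\qquad(x\in\bar\Omega).$$

Likewise, the root mean square of $h\nabla\Psi_F$ over $\Omega_h(x)$ is at most $Ch^2m_F(h+|x-z_F|)^{-d}$. Since $m_F\lesssim h^d\theta_{v_h}$ on $\Omega_h(z_F)$, Young's inequality gives $\|\Psi\|_h\lesssim\ell h^2\|\theta_{v_h}\|$.

For $x\in\Gamma$ with $\sigma(x)>4\varepsilon$, the pointwise bound holds with $k_\varepsilon$ in place of $k_h$. This is clear if $|x-z_F|>\varepsilon$. Otherwise $x$ lies on the reflecting hyperplane, so the two Newton potentials cancel and only $Q_{z_F}$ contributes.

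Put $m(z)=h^2\varepsilon^{-d}\sum_{z_F\in B_\varepsilon(z)}m_F$. Summing over $F$ gives

$$\begin{aligned}|\Psi|&\lesssim\ell\,\mathcal Mm&&\text{on }\Gamma\cap\{\sigma>4\varepsilon\},\\ |\Psi|&\lesssim\ell(\varepsilon/h)^d\mathcal Mm\le\ell^{13}\mathcal Mm&&\text{in }\Omega,\\ \varepsilon^{-d}\|\Psi\|_{L^1(\Omega_{4\varepsilon}(z))}&\lesssim\ell\,\mathcal Mm(z)&&\text{for }z\in\bar\Omega .\end{aligned}\tag{4.6}$$

Applying (4.3) to $v_h-\pi$ gives $m\lesssim\ell^{-3}\operatorname{osc}_{4\varepsilon}v_h$. Where $\sigma>12\varepsilon$, (4.6) therefore yields

$$m\lesssim\ell^{-3}\operatorname{osc}_{4\varepsilon}v+\ell^{-2}\mathcal Mm .$$

Where $\sigma\le12\varepsilon$, we have $m\lesssim h^2\theta_{v_h}^*$. Apply $\mathcal M$ and absorb the finite term $C\ell^{-2}\mathcal Mm$. This gives

$$\mathcal Mm\lesssim\ell^{-3}\mathcal M(\operatorname{osc}_{4\varepsilon}v)+h^2\theta_{v_h}^* .$$

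Since $v\le\psi+|\Psi|$, (4.6) now implies (3.6) with $G_0=\ell^{14}\theta_{v_h}$. As $\|\theta_v\|\preceq\|\theta_{v_h}\|$, Proposition 3.4 completes the proof. $\square$

### 4.3. Dirichlet and Neumann boundary control problems

**Theorem 4.5.** *Assume (A). Let $y$ and $y_h$ be the continuous and discrete optimal states of the Dirichlet or the Neumann boundary control problem. There are $C,h_0>0$ and an absolute constant $\kappa$ such that*

$$\|y-y_h\|_{H^1(\Omega)}\le Ch|\ln h|^\kappa\qquad\text{for }0<h\le h_0 .$$

*In the Dirichlet case the same bound holds for $\|u-u_h\|_{H^{1/2}(\Gamma)}$, where $u_h=y_h|_\Gamma$.*

*Proof.* For a potential $N$ as in (2.2), let $N_h\in I_hN+V_h^0$ be its Galerkin approximation for the Laplacian. By (4.1) and (4.2), every $p\in V_h^0$ satisfies

$$|(\nabla(N_h-I_hN),\nabla p)|\lesssim\ell\,\|N-I_hN\|_\infty\sum_{x_i\in\Omega}|(\nabla p,\nabla\phi_i)| .$$

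Taking discrete Green functions for $p$, and using (2.2) and Céa's lemma, we get

$$\|N-N_h\|_\infty+\|N-N_h\|_h\lesssim\ell^2h^2\|\tilde f\|_\infty .\tag{4.7}$$

First take $\tilde f=f-a_0y$. By Theorem 3.5, Proposition 4.4(a) applies to $v=y-N$ and $\psi=y_b-N^h+Ch^2$, with $M\lesssim\ell$. Adding $N_h$ to the resulting function gives $z_h\in V_h$ with

$$\|z_h-y\|_h\preceq h^2,\qquad z_h\le I_hy_b+C\ell^2h^2,\qquad(\nabla(z_h-y),\nabla p)=0\quad\forall p\in V_h^0 .$$

In particular, $z_h$ satisfies the discrete state equation with source $f+a_0(z_h-y)$.

Next put $X=1+h^{-1}\|y-y_h\|_1$. Theorem 3.5 gives $\|\theta_{y_h}\|\preceq X$. Writing $y_h=\Pi_hy-\Pi_h(y-y_h)$ and using an inverse estimate, we also get $\|y_h\|_\infty\lesssim X$.

Now take $\tilde f=f-a_0y_h$. Then $y_h-N_h$ is discrete harmonic. By (4.7) it lies below $\psi=y_b-N^h+C\ell^2h^2X$, and $\|D^2\psi\|_\infty\lesssim\ell X$. Apply Proposition 4.4(b) and add $N$. This gives $z\in H^1(\Omega)$ with

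$$\|z-y_h\|_h\preceq h^2X,\qquad z\le y_b+C\ell^2h^2X,\qquad Lz=f+a_0(z-y_h).$$

Moreover, $(\nabla(z-y_h),\nabla p)=0$ for all $p\in V_h^0$.

Lemma 3.3 and Theorem 3.5 give

$$|\mathcal J(z_h-y)|+|\mathcal J(z-y_h)|\preceq h^2X .$$

By Lemma 2.1, the $H^1$ distances of $z$ from $K$ and of $z_h$ from $K_h$ are $\preceq h^2X$. The functionals $\mathcal J$ and $b(y-y_h,\cdot)$ are uniformly bounded on $H^1(\Omega)$. Hence (2.1) yields

$$\|y-y_h\|_1^2\preceq h\|y-y_h\|_1+h^2X=2h\|y-y_h\|_1+h^2 .$$

Young's inequality proves the estimate for the state. The trace theorem gives the estimate for the Dirichlet control. $\square$

The $H^2$ hypotheses that give first order for distributed controls do not suffice here.

**Example 4.6.** Consider Dirichlet control on $\Omega=(0,1)^3$ with $f=0$, on uniform meshes with nodes in $2^{-k}\mathbb Z^3$. Let $x_0=(\frac13,\frac13,\frac13)$ and $\frac12<s<1$. Let $\delta$ be a smooth probability density, radial about $x_0$ and supported in $\Omega$. Take

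$$y_d=1+\delta,\qquad y_b=1+|x-x_0|^s\in H^2(\Omega).$$

For $z\in K$ the mean value property gives $(1-y_d,z-1)=1-z(x_0)\ge0$. Hence $y=1$.

Every node has distance $\gtrsim h$ from $x_0$. Thus $K_h$ contains a constant $1+\tau$ with $\tau\approx h^s$. Comparing objective values gives

$$\|\delta\|^2-2\|\delta\|\,\|y_h-y\|\le\|y_h-y_d\|^2\le\|\tau-\delta\|^2=\|\delta\|^2-2\tau+\tau^2 .$$

Therefore $\|y-y_h\|\gtrsim h^s$, although $y$, $f$ and $y_d$ are smooth.

## 5. Concluding Remarks

Under assumption (A), both boundary control schemes of Gong and Tan converge with first order in $H^1$, up to a power of $|\ln h|$. This is the approximation order of linear elements, and it agrees with the computations in [4, Sections 5.2 and 5.3]. We have not optimized the exponent $\kappa$, and we do not know whether the logarithmic factor can be removed. The boundary control analysis does not cover nonconvex domains, graded meshes or two-sided state bounds.
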